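# On the Size of Ideal and Nearly Tight Linear Formulations of Two-Level Lot-Sizing with Supplier Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how large a linear formulation of two-level lot-sizing with supplier selection (LSS) has to be. For $P$ plants and $T$ periods, we first describe the convex hull with $O(P(T+1)^{P+1})$ inequalities in an extended space. We then prove that, for unit demands, every linear description of the convex hull has at least $T^{P+1}/(2P\log T)^{O(P)}$ inequalities, whatever variables it uses. The worst-case exponent is therefore exactly $P+1$ for each fixed $P$, with no complexity assumption. The same construction shows that LSS is W[1]-hard in $P$. Next, we construct a linear relaxation that does not depend on the costs and is within a factor $1+\varepsilon$ of the optimum for all nonnegative costs. For fixed $P$ and $\varepsilon$, it has $O(T(\log T\log D)^{P+1})$ inequalities, where $D$ is the ratio of total demand to smallest demand. Its size is thus nearly linear in $T$ when $D$ is polynomial in $T$. The relaxation extends to all single-item, uncapacitated, acyclic supply networks without backlogging, and it comes with a deterministic rounding algorithm.

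## 1 Introduction and literature review

We consider a firm that makes one item in $P$ plants and delivers it to one customer over $T$ periods. Demands are known and must be met on time. A plant pays a setup cost whenever it produces, stock can be kept at the plants and at the customer, and there are no capacities. Arslan et al. [2015] call the problem of minimizing total setup, production, holding and shipping cost *lot-sizing with supplier selection* (LSS). They point out that it models vendor managed inventory and planning with substitute components, and that it is a substructure of many multi-facility planning models.

A strong formulation of such a substructure is most useful when it is small and does not depend on the costs, since it can then be inserted in any larger model. For LSS, the known formulations are either large or not known to be nearly tight. The dynamic programming formulation of Arslan et al. [2015] has size of order $T^{P+1}$ for fixed $P$. Their multi-commodity formulation is small and performs well in experiments, but it has fractional vertices. Their inequalities in the natural variables are proved to give the convex hull only when $T=1$ or $P=T=2$. The NP-hardness of LSS does not exclude an ideal formulation of size, say, $2^PT^2$.

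In this paper, we show that the exponent $P+1$ cannot be lowered for ideal formulations. We also show that, for nonnegative costs and polynomially bounded demand ratios, it drops to $1$ once any fixed relative gap is allowed. We next review the work closest to these results.

For one level and one plant, Krarup and Bilde [1977] give a tight formulation of size $O(T^2)$, and Barany et al. [1984] describe the convex hull with $(l,S)$ inequalities. Eppen and Martin [1987] derive formulations from dynamic programs, and Melo and Wolsey [2010] do so for two levels in series. Zhang et al. [2012] study serial systems with intermediate demands. Balakrishnan and Geunes [2000] give a dynamic program for planning with substitutions, and Ahmed et al. [2016] give polynomial algorithms for several concave-cost flow problems with a fixed number of echelons. In both cases, the exponent of $T$ grows with the number of stocking points. Cunha et al. [2020] prove NP-hardness results for related multi-plant models.

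Lower bounds on the size of extended formulations originate with Yannakakis [1991]. Fiorini et al. [2015] and Kaibel and Weltge [2015] obtain exponential bounds from the unique disjointness matrix. Braun et al. [2015] and Sinha [2018] treat shifted and sparse versions of this matrix. These bounds lose a constant factor in the exponent, which we cannot afford. Kwan et al. [2022] construct polytopes of low dimension whose extension complexity is nearly their number of vertices. We need a bound of similar precision for a matrix that fits inside LSS. We derive it from the satisfiability coding lemma of Paturi et al. [1999].

Van Vyve and Wolsey [2006] trade size for strength by truncating extended formulations of lot-sizing sets. Bienstock and Muñoz [2018] give linear programs for problems of bounded treewidth that allow a small violation of the constraints. Our relaxation uses the approximate counters of Morris [1978]. Lampis [2014] uses similar randomized rounding to shrink dynamic programming tables, and his work is the closest in method. We place the rounding probabilities in the constraints of a linear program, as Manne [1960] does for Markov decision processes. This produces one deterministic relaxation for all nonnegative costs. The new difficulty is that the linear program can adapt its decisions to the rounding errors.

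In Section 2, we define the problem and the notions of formulation that we use. In Section 3, we give an ideal formulation of size $O(P(T+1)^{P+1})$. In Section 4, we prove our first main result, Theorem 4.2: for unit demands and $T\geqslant2$, every ideal linear formulation has size at least

$$\left(\frac{T}{2^{21}P^{11}\lceil\log_2T\rceil^{8}}\right)^{P+1}.$$

In Section 5, we prove our second main result, Theorem 5.1, on nearly tight formulations. For unit demands and fixed $P$ and $\varepsilon$, it gives a relaxation of size $O(T\log^{2P+2}T)$ with gap at most $1+\varepsilon$ for all nonnegative costs. We conclude in Section 6. Three proofs are deferred to Section 7.

## 2 Mathematical formulation

Let $\mathcal P=\{1,\dots,P\}$ and $\mathcal T=\{1,\dots,T\}$. The demand of period $t$ is $d_t>0$, and $d_{tT}=d_t+\dots+d_T$. For plant $p$ and period $t$, the variables $x_{p,t}$, $v_{p,t}$, $y_{p,t}$ and $s_{p,t}$ denote production, shipment, setup and closing stock. The customer's closing stock is $\sigma_t$. All stocks are zero at times $0$ and $T$. The feasible set $Q_{P,T}[\mathbf d]$ consists of the vectors $\xi=(x,v,y,s,\sigma)\geqslant0$ such that, for all $p\in\mathcal P$ and $t\in\mathcal T$,

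$$s_{p,t-1}+x_{p,t}=v_{p,t}+s_{p,t},\tag{1}$$

$$\sigma_{t-1}+\sum_{p'\in\mathcal P}v_{p',t}=d_t+\sigma_t,\tag{2}$$

$$x_{p,t}\leqslant d_{tT}\,y_{p,t},\qquad y_{p,t}\in\{0,1\}.\tag{3}$$

LSS asks to minimize a linear cost $\mathbf c\xi$ over this set. We write $Q^I_{P,T}[\mathbf d]$ for its convex hull, and use $Q$ and $Q^I$ when the data are clear.

A *formulation* is a system of linear equations and inequalities, in $\xi$ and any further variables, whose projection $R$ on $\xi$ contains $Q^I$. It may depend on the demands, but not on the costs. Its *size* is its number of inequalities. It is *ideal* if $R=Q^I$. It is *$\varepsilon$-tight* if

$$\min_{\xi\in Q}\mathbf c\xi\leqslant(1+\varepsilon)\inf_{\xi\in R}\mathbf c\xi\qquad\text{for all }\mathbf c\geqslant0.$$

The least size of an ideal formulation is the *extension complexity* $\operatorname{xc}(Q^I)$.

We use two known facts. The first goes back to Zangwill [1968]. We view (1) and (2) as flow conservation constraints in an acyclic network in which all production arcs leave a common source.

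**Proposition 2.1.** *At a vertex of $Q^I$, at most one arc entering each node carries positive flow. If $\mathbf d$ is integral, so is the vertex.*

*Proof.* A vertex belongs to $Q$. The bounds (3) with $y_{p,t}=1$ follow from flow conservation. If two arcs with positive flow enter a node, then two distinct paths with positive flow lead from the source to that node. A small amount can be moved between them in either direction, which is impossible at a vertex. Each demand therefore travels along a single path, and every flow is a sum of demands. □

The second is the elementary direction of the theorem of Yannakakis [1991].

**Lemma 2.1.** *Consider a formulation of size $e$ with projection $R$, and an affine subspace $\mathcal A$. Let the points $\xi^i$ belong to $R\cap\mathcal A$, and let the affine functions $g_j$ be nonnegative on $R\cap\mathcal A$. Then the matrix $(g_j(\xi^i))_{i,j}$ is a sum of $e+1$ nonnegative matrices of rank at most one.*

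*Proof.* Add the equations of $\mathcal A$ to the formulation. By Farkas' lemma, each $g_j$ equals, on the resulting polyhedron, a nonnegative constant plus a nonnegative combination of the $e$ slacks. Evaluate this identity at one lift of each $\xi^i$. □

A *rectangle* of a matrix is the product of a set of rows and a set of columns. Lemma 2.1 implies that the positive entries can be covered by $e+1$ rectangles, none of which contains a zero.

## 3 Dynamic programming and an ideal extended formulation

The upper bound in this section follows the approach of Balakrishnan and Geunes [2000] and Arslan et al. [2015], in which the state records one setup period for each plant. We give a full proof for two reasons. In the December 2015 version of the latter paper, the projection onto the shipment variables depends on the costs. Its recursion also requires each demand to come from the most recent setup of some plant, which can exclude every optimal solution.

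**Example 3.1.** Let $P=1$ and $T=3$, with unit demands and no holding costs. Let the setup, production and shipping costs be $(0,0,2)$, $(1,0,0)$ and $(0,2,0)$. We can produce and ship $d_1+d_2$ in period 1, produce $d_3$ in period 2 and ship it in period 3. This costs $2$. Every plan that serves each demand from the most recent setup costs at least $3$.

The remedy is to let the state record the setup that each plant is *currently using*. The following result is proved in Section 7.1.

**Theorem 3.1.** *For all $P$, $T$ and $\mathbf d>0$, we have $\operatorname{xc}(Q^I_{P,T}[\mathbf d])=O(P(T+1)^{P+1})$.*

## 4 Polyhedral study of LSS with unit demands

In this section, all demands equal one. We write $\langle n\rangle=\{0,\dots,n-1\}$.

### 4.1 Faces that execute programs

We first show that a face of $Q^I$ can carry out a computation. Each of the plants $2,\dots,P$ stores a number in the date of its only setup. Plant 1 sets up many times, and its setup dates are the successive states of a machine that reads these numbers.

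Fix integers $1\leqslant n\leqslant N$. A *program* is a list of $m$ steps, each of which is *free* or *computed*. A computed step is specified by a plant $p\geqslant2$, a function $\varphi:\langle N\rangle\to\mathbb Z\cap[-N^2,N^2]$ and a nondecreasing function $\mu:\langle n\rangle\to\{0,\dots,N\}$.

A *run* consists of numbers $a_2,\dots,a_P\in\langle n\rangle$ and states $w_0,\dots,w_m\in\langle N\rangle$. We require that $w_0\in\langle n\rangle$, that $w_k\in\langle n\rangle$ if step $k$ is free, and that

$$w_k=\varphi(w_{k-1})+\mu(a_p)\tag{4}$$

if step $k$ is computed with data $(p,\varphi,\mu)$. A function on runs is *local* if it is a sum of terms of the following three types:

(i) a function of a single $a_p$;

(ii) a function of a single $w_k$;

(iii) a product $u(w_{k-1})\,w_k$, where step $k$ is free and $u$ is any function.

**Theorem 4.1.** *Consider a program with $m$ steps, and let $T\geqslant P+6(m+1)N$. Then $Q^I_{P,T}[\mathbf 1]$ has a face $F$, possibly empty, such that the points of $F\cap Q$ correspond bijectively to the runs. Under this correspondence, every local function is the restriction of an affine function.*

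*Proof.* We divide the horizon into consecutive pieces.

The first piece has $n+P-1$ periods. Only plant 1 may ship in periods $1,\dots,n$, and only plant $p\geqslant2$ may ship in period $n+p-1$. Plant 1 may set up in period 1. Each plant $p\geqslant2$ may set up in the periods $a+1$ with $a\in\langle n\rangle$.

A *window* consists of $N+1$ periods, with positions $0,\dots,N$. Only plant 1 may ship in a window, and it may set up at the positions in $\langle N\rangle$. A *block* for a computed step $(p,\varphi,\mu)$ consists of $N$ periods in which only plants 1 and $p$ may ship. If $t$ is the $j$th period of the block, where $1\leqslant j\leqslant N$, we let $\theta_t$ be the least $a$ with $\mu(a)\geqslant j$. If there is no such $a$, we let $\theta_t=n$.

After the first piece comes a window $W_0$. A free step $k$ adds a window $W_k$. A computed step $k$ adds a block, a window $W_k'$, a second block and a window $W_k$, in this order. In $W_0$ and in the windows of free steps, we allow setups only at positions in $\langle n\rangle$.

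These pieces use at most $P+6(m+1)N$ periods. Only plant 1 may ship in the remaining periods. No other setups are allowed.

We now define four affine functions $\Pi_1,\dots,\Pi_4$. Each is nonnegative at the points of $Q$ where its predecessors vanish. A face of $Q^I$ is the convex hull of the points of $Q$ that it contains, so setting these functions to zero in turn gives a chain of faces. We let $F$ be the last one.

*Stage 1.* Let $\Pi_1$ be the sum of all $\sigma_t$ and of all setup and shipment variables that are not allowed. When $\Pi_1=0$, exactly one unit is shipped in each period.

*Stage 2.* For a window $W$, let $I_W$ be the stock of plant 1 on entering $W$. Let $x_{W,j}$ and $y_{W,j}$ be its production and setup variables at position $j$. Define

$$\Pi_2=(y_{1,1}-1)+\sum_{p\geqslant2}\Big(\sum_{a\in\langle n\rangle}y_{p,a+1}-1\Big)+\sum_W\Big(I_W+\sum_{j\in\langle N\rangle}(N-j)y_{W,j}-N\Big).$$

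The first term is zero, because plant 1 ships in period 1. The term of plant $p\geqslant2$ is nonnegative, because this plant ships in period $n+p-1$.

The term of a window is the slack of an $(l,S)$ inequality. If $W$ contains no setup, then $I_W\geqslant N+1$ and the term is positive. If its first setup is at position $w$, then $I_W\geqslant w$. The term is then nonnegative, and it vanishes exactly when $I_W=w$ and $W$ contains no other setup.

Thus $\Pi_2=0$ says two things. Each plant $p\geqslant2$ has exactly one setup, in some period $a_p+1$. Each window has exactly one setup, at which plant 1 has just run out of stock. We call its position $w_k$ in $W_k$ and $w_k'$ in $W'_k$.

*Stage 3.* Let $\mathcal B_p$ be the set of block periods in which plant $p\geqslant2$ may ship. Define

$$\Pi_3=\sum_{p\geqslant2}\Big(\sum_{a\in\langle n\rangle}(2a\,x_{p,a+1}-\kappa_{p,a}\,y_{p,a+1})-\sum_{t\in\mathcal B_p}(2\theta_t-1)v_{p,t}\Big),$$

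where $\kappa_{p,a}=2a+\sum_{t\in\mathcal B_p}\min\{0,2a-2\theta_t+1\}$. The only lot of plant $p$ has size $1+\sum_{t\in\mathcal B_p}v_{p,t}$. Hence

$$\Pi_3=\sum_{p\geqslant2}\sum_{t\in\mathcal B_p}\Big((2a_p-2\theta_t+1)v_{p,t}-\min\{0,2a_p-2\theta_t+1\}\Big).$$

Every summand is nonnegative because $0\leqslant v_{p,t}\leqslant1$. It vanishes exactly when $v_{p,t}=0$ if $\theta_t\leqslant a_p$, and $v_{p,t}=1$ otherwise. As $\mu$ is nondecreasing, a block has $\mu(a_p)$ periods with $\theta_t\leqslant a_p$. Therefore, when $\Pi_3=0$, plant 1 ships exactly $\mu(a_p)$ units in the block.

*Stage 4.* On the face obtained so far, any function of one $a_p$, or of one setup position, is linear in $y$. Consider two consecutive windows, the first being $W$, with setups at positions $w$ and $w'$. Suppose that plant 1 ships $\delta$ units in the periods between the two windows. The lot produced in $W$ has size $N+1-w+\delta+w'$. For any function $u$, we thus have

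$$\sum_{j\in\langle N\rangle}u(j)\big(x_{W,j}-(N+1-j)y_{W,j}\big)=u(w)(\delta+w').\tag{5}$$

For a computed step $k$ with data $(p,\varphi,\mu)$, consider

$$\Delta_k=\big(w_k'+\varphi(w_{k-1})+\mu(a_p)-N+1\big)^2+\big(w_k'+w_k-N+1\big)^2.$$

When we expand the squares, the terms that involve more than one of $w_{k-1},w'_k,w_k,a_p$ add up to

$$2\varphi(w_{k-1})\big(\mu(a_p)+w_k'\big)+2w_k'\big(\mu(a_p)+w_k\big).$$

Both products have the form (5), one for each block of the step. Hence $\Delta_k$ agrees with an affine function on the points of $Q$ that remain. Let $\Pi_4$ be the sum of these affine functions. It is nonnegative on those points. It vanishes exactly when every computed step satisfies $w_k'=N-1-w_k$ and (4).

A point of $F\cap Q$ therefore defines a run. Conversely, a run determines all setups and shipments as above. Each lot must then equal the shipments of its plant until the next setup of that plant, or until the end of the horizon. The resulting point belongs to $Q$, and all four functions vanish there. This proves the bijection.

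Finally, terms of types (i) and (ii) are linear in $y$, and terms of type (iii) are given by (5) with $\delta=0$. □

A single step can only read a monotone function of $a_p$. Two steps can read an arbitrary one.

**Example 4.1.** Let $N=2q^2n$ and let $h:\langle n\rangle\to\langle q\rangle$ be any function. Starting from a state $w<qn$, perform

$$w\leftarrow(q^2n-qw)+qa_p,\qquad\text{then}\qquad w\leftarrow(q^2n-w)+\big(qa_p+h(a_p)\big).$$

The functions $qa$ and $qa+h(a)$ are nondecreasing, and both new states lie in $\langle N\rangle$. The net effect is to replace $w$ by $qw+h(a_p)$. We say that the two steps *append* $h(a_p)$ to the state.

### 4.2 Two combinatorial lemmas

A state cannot hold two numbers from $\langle n\rangle$ unless $N\geqslant n^2$, and this would halve the exponent of our bound. We therefore represent each number by a few short symbols. The first lemma is the usual random construction of a list-recoverable code; see Guruswami and Indyk [2001] for this notion.

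**Lemma 4.1.** *Let $n,r,q$ be positive integers with $n\leqslant2^r$. There are functions $h_1,\dots,h_r:\langle n\rangle\to\langle q\rangle$ with the following property. Every set $U\subseteq\{1,\dots,r\}\times\langle q\rangle$ with $|U|\leqslant rq/4$ contains the set $\{(j,h_j(a)):1\leqslant j\leqslant r\}$ for at most $q$ values of $a$.*

*Proof.* Choose all values $h_j(a)$ independently and uniformly. Fix $U$, and let $U_j$ be its part with first coordinate $j$. For a given $a$, containment has probability $\prod_j(|U_j|/q)\leqslant4^{-r}$, by the inequality of arithmetic and geometric means. The probability that containment holds for some $U$ and some $q+1$ values of $a$ is at most

$$2^{rq}\,n^{q+1}\,4^{-r(q+1)}\leqslant2^{-r}<1.\qquad\square$$

Let $\mathcal F$ be a family of subsets of a finite set $E$, each of size $\varrho\geqslant1$. We say that $z\subseteq E$ *avoids* $\mathcal F$ if no member of $\mathcal F$ meets $z$ in exactly one element. Let $U_{\mathcal F}(z)$ be the union of the members of $\mathcal F$ that are disjoint from $z$. The next proof is the argument of Paturi et al. [1999], applied to a biased measure.

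**Lemma 4.2.** *Let $z$ contain each element of $E$ independently with probability $\pi\in(0,1)$. For every $\omega\geqslant0$,*

$$\Pr\big[z\text{ avoids }\mathcal F\text{ and }|U_{\mathcal F}(z)|\geqslant\omega\big]\leqslant\exp(-\pi\omega/\varrho).$$

*Proof.* Fix an ordering of $E$, and generate a set by scanning $E$ in that order. Reject an element outright if it is the last element of a member of $\mathcal F$ whose other elements have all been rejected. Otherwise, accept it with probability $\pi$.

Let $z$ avoid $\mathcal F$. Let $f(z)$ count the elements $i$ that come last in some $S\in\mathcal F$ with $(S\setminus\{i\})\cap z=\varnothing$. No such element lies in $z$, since $z$ avoids $\mathcal F$. The scan therefore outputs $z$ with probability $\Pr(z)(1-\pi)^{-f(z)}$, where $\Pr$ is the product measure in the statement. These probabilities sum to at most one.

Now choose the ordering uniformly at random. Each element of $U_{\mathcal F}(z)$ is counted by $f(z)$ with probability at least $1/\varrho$. Jensen's inequality gives

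$$\sum_{z\text{ avoids }\mathcal F}\Pr(z)\,(1-\pi)^{-|U_{\mathcal F}(z)|/\varrho}\leqslant1.$$

The result follows because $1-\pi\leqslant\exp(-\pi)$. □

### 4.3 The size of ideal formulations

We can now prove our first main result.

**Theorem 4.2.** *For all $P\geqslant1$ and $T\geqslant2$,*

$$\operatorname{xc}\big(Q^I_{P,T}[\mathbf 1]\big)\geqslant\left(\frac{T}{2^{21}P^{11}\lceil\log_2T\rceil^{8}}\right)^{P+1}.$$

*Proof.* Let $e$ be the size of an ideal formulation. We have $e\geqslant1$, since $Q^I$ is bounded and has more than one point. Set

$$r=\lceil\log_2T\rceil,\qquad q=16P^3r^2,\qquad n=\Big\lfloor\frac{T}{2^{16}P^8r^6}\Big\rfloor,\qquad N=2q^2n.$$

If $n=0$, the claimed bound is less than one. We therefore assume that $n\geqslant1$, and take $h_1,\dots,h_r$ from Lemma 4.1.

*The program.* We call $h_j(a_p)$, for $p\geqslant2$ and $1\leqslant j\leqslant r$, a *symbol*. A *sweep* starts from a state in $\langle n\rangle$ and treats every ordered pair of symbols in turn, including each symbol paired with itself. It appends the two symbols as in Example 4.1. It then restores the state with the step $w\leftarrow\lfloor w/q^2\rfloor$, for which $\mu=0$. When $P=1$, a sweep is empty.

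Our program consists of a sweep, a free step and a second sweep. It has $m\leqslant10P^2r^2+1$ steps, so

$$P+6(m+1)N\leqslant145P^2r^2q^2n\leqslant2^{16}P^8r^6n\leqslant T.$$

Theorem 4.1 thus provides a face $F$. Write $a_1=w_0$, and let $b$ be the state chosen in the free step. The runs correspond bijectively to the pairs $(a,b)$ with $a=(a_1,\dots,a_P)\in\langle n\rangle^P$ and $b\in\langle n\rangle$.

*The inequalities.* Let $E=\mathcal P\times\{1,\dots,r\}\times\langle q\rangle$. Associate with $a$ the set

$$S(a)=\{(p,j,h_j(a_p)):p\in\mathcal P,\ 1\leqslant j\leqslant r\},$$

which has $Pr$ elements. For $z\subseteq E$ and $\tau\in\langle n\rangle$, put $\nu=|S(a)\cap z|$ and define

$$g_{z,\tau}(a,b)=\nu\,(b-\tau-1)+\max\{0,\tau+1-b\}+n\,\nu(\nu-1).\tag{6}$$

This function is nonnegative. Indeed, if $b\geqslant\tau+1$, all three terms are nonnegative. If $b\leqslant\tau$, it equals $(\nu-1)\big(n\nu-(\tau+1-b)\big)$. This is nonnegative for every integer $\nu\geqslant0$, because $1\leqslant\tau+1-b\leqslant n$.

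The function is also local. Write $\nu=u(a_1)+\sum_{p\geqslant2}\sum_j\chi_{p,j}$, where $u(a_1)$ counts the elements of $S(a)\cap z$ with first coordinate 1, and $\chi_{p,j}$ depends only on the symbol $h_j(a_p)$. Expanding (6) gives the following terms.

- The product $u(a_1)\,b$ has type (iii), because the state before the free step is $a_1$.
- Each product $u(a_1)\chi_{p,j}$ or $\chi_{p,j}\chi_{p',j'}$ is a function of one state of the first sweep.
- Each product $\chi_{p,j}\,b$ is a function of one state of the second sweep.
- Every other term depends on a single $a_p$ or on $b$ alone.

Hence each $g_{z,\tau}$ extends to an affine function that is nonnegative on $F$.

Consider the matrix with rows $(a,b)$, columns $(z,\tau)$ and entries (6). Apply Lemma 2.1 with $\mathcal A$ the affine hull of $F$. The positive entries are covered by $e+1$ rectangles that contain no zero. We use three values of (6):

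$$g_{z,\tau}(a,b)=\begin{cases}1&\text{if }\nu=0\text{ and }b=\tau,\\0&\text{if }\nu=0\text{ and }b>\tau,\\0&\text{if }\nu=1\text{ and }b=\tau.\end{cases}\tag{7}$$

*The count.* Let $z$ contain each element of $E$ independently with probability $\pi=1/(2Pr)$. Call a pair $(a,\tau)$ *critical* for $z$ if $S(a)\cap z=\varnothing$. Each pair is critical with probability at least $1/2$, so the expected number of critical pairs is at least $n^{P+1}/2$.

We say that a rectangle *covers* a critical pair $(a,\tau)$ if it contains the entry in row $(a,\tau)$ and column $(z,\tau)$. By the first line of (7), every critical pair is covered by one of our rectangles.

Fix one of these rectangles. For a given $z$, all critical pairs that it covers have the same $\tau$. To see this, suppose that it covers $(a,\tau)$ and $(a',\tau')$ with $\tau<\tau'$. It then contains the entry in row $(a',\tau')$ and column $(z,\tau)$. This entry is zero by the second line of (7), a contradiction.

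For each $\tau$, let $\mathcal F_\tau$ consist of the sets $S(a)$ for which $(a,\tau)$ is a row of the rectangle. This family does not depend on $z$. If $(z,\tau)$ is a column of the rectangle, then $z$ avoids $\mathcal F_\tau$, by the third line of (7).

Call $z$ *exceptional* if, for some $\tau$, it avoids $\mathcal F_\tau$ and $|U_{\mathcal F_\tau}(z)|\geqslant rq/4$. By Lemma 4.2, this has probability at most

$$n\exp\Big(-\frac{rq/4}{2P^2r^2}\Big)=n\exp(-2Pr)\leqslant n^{-P}.$$

For an exceptional $z$, the rectangle covers at most $n^P$ critical pairs, since they share one value of $\tau$.

Now suppose that $z$ is not exceptional, and that the rectangle covers some critical pairs, with common value $\tau$. Their sets $S(a)$ all lie in $U_{\mathcal F_\tau}(z)$, which has fewer than $rq/4$ elements. Apply Lemma 4.1 to the part of this set with first coordinate $p$. It leaves at most $q$ choices for each $a_p$, so at most $q^P$ pairs are covered.

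Each rectangle therefore covers at most $q^P+1$ critical pairs in expectation. It follows that

$$(e+1)(q^P+1)\geqslant n^{P+1}/2.$$

Since $e\geqslant1$ and $q\geqslant8$, we obtain $e\geqslant n^{P+1}/(8q^P)\geqslant(n/q)^{P+1}$. The inequality $n\geqslant T/(2^{17}P^8r^6)$ completes the proof. □

Combining Theorems 3.1 and 4.2 determines the exponent.

**Corollary 4.1.** *For every fixed $P\geqslant1$, both $\operatorname{xc}(Q^I_{P,T}[\mathbf 1])$ and $\max_{\mathbf d>0}\operatorname{xc}(Q^I_{P,T}[\mathbf d])$ equal $T^{P+1}$ up to a factor polylogarithmic in $T$.*

### 4.4 Nonnegative costs

The faces of Theorem 4.1 can be exposed by nonnegative costs of moderate size. The following lemma is proved in Section 7.2.

**Lemma 4.3.** *There is an absolute constant $\gamma\geqslant1$ with the following property. In the setting of Theorem 4.1, let $g$ be nonnegative on all runs. Assume that $g$ is a sum of at most $T^2$ terms of types (i) and (ii), each with integer values of absolute value at most $T^2$. Then one can compute, in polynomial time, an integer vector $\mathbf c\geqslant0$ and an integer $B$, with $\|\mathbf c\|_\infty\leqslant T^\gamma$ and $|B|\leqslant T^\gamma$, such that*

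*(a) $\mathbf c\xi=B+g$ at the point corresponding to each run,*

*(b) $\mathbf c\xi\geqslant B+1$ at every vertex of $Q^I$ outside $F$.*

**Corollary 4.2.** *LSS is W[1]-hard with parameter $P$, even with unit demands and nonnegative integer costs bounded by a fixed polynomial in $T$.*

*Proof.* Deciding whether a simple graph on $\langle n\rangle$ has a clique of size $k$ is W[1]-hard with parameter $k$ [Downey and Fellows, 1995]. Take $P=k+1$ and $N=n^2$. For each pair $2\leqslant p<p'\leqslant P$, use the three steps

$$w\leftarrow a_p,\qquad w\leftarrow nw+a_{p'},\qquad w\leftarrow\varphi(w).$$

Here $\varphi(na+a')$ is $0$ if $a$ and $a'$ are adjacent, and $-1$ otherwise. States must be nonnegative, so a run exists exactly when the graph has a clique of size $k$. Apply Lemma 4.3 with $g=0$ and $T=P+6(m+1)N$. The optimal cost is at most $B$ exactly when a run exists. □

## 5 Nearly tight formulations

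In this section, we construct small $\varepsilon$-tight formulations. The multi-commodity formulation does not serve this purpose, as a standard set covering instance shows.

**Example 5.1.** Let $P$ be even. Create one period with unit demand for each set of $P/2$ plants. In that period, shipping is free from the plants in the set and costs $P$ from the others. Setups cost $1$, customer stock costs $P$, and all other costs are zero.

A plan that uses at most $P/2$ plants pays at least $P$ for some demand, so the optimum is at least $P/2+1$. The multi-commodity relaxation has a solution of cost $2$. It sets $y_{p,1}=2/P$ for all $p$ and splits each demand equally over the plants of its set.

### 5.1 Supply networks

Our construction applies to a wider class of models at no extra effort. A *supply network* has sites $1,\dots,K$, an external source $0$, and a set of links $(i,j)$ with $0\leqslant i<j\leqslant K$. At least one link enters each site. We let $L$ be the largest number of sites on a directed path.

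Site $j$ has demand $d_{j,t}\geqslant0$ in period $t$, and some demand is positive. We choose the unit so that the smallest positive demand is $1$, and let $D$ be the total demand. A solution is a vector $\xi=(x,y,s)\geqslant0$ with $s_{j,0}=s_{j,T}=0$ such that, for all sites, links and periods,

$$s_{j,t-1}+\sum_ix_{ij,t}=d_{j,t}+\sum_{j'}x_{jj',t}+s_{j,t},\qquad x_{ij,t}\leqslant Dy_{ij,t},\qquad y_{ij,t}\in\{0,1\}.\tag{8}$$

The definitions of Section 2 and Proposition 2.1 carry over unchanged.

LSS is the case $K=P+1$ and $L=2$, with links $(0,p)$ and $(p,K)$ for $p\in\mathcal P$. The setup variables of the shipping links have cost zero and are treated as auxiliary variables. Serial systems with intermediate demands and one-warehouse multi-retailer systems are other special cases.

Our second main result is the following.

**Theorem 5.1.** *There is an absolute constant $c_0$ with the following property. Consider a supply network and $0<\varepsilon\leqslant1$, and let*

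$$\Lambda=c_0\,L^2\varepsilon^{-2}\log(2KT/\varepsilon)\log(2D).$$

*Then (8) has an explicit $\varepsilon$-tight formulation of size $O(K^2T\Lambda^K)$. Moreover, given $\mathbf c\geqslant0$, a deterministic algorithm finds a solution of (8) whose cost is at most $1+\varepsilon$ times the optimal value of this formulation. The algorithm uses $O(K^2T\Lambda^K)$ arithmetic operations.*

We define the formulation in Section 5.2 and prove the theorem in Section 5.3.

### 5.2 A formulation based on approximate counters

We first describe an exact process that builds a solution backward in time. It keeps a *requirement* $W_j$ for each site, initially zero. For $t=T,\dots,1$, and within each period for $j=K,\dots,1$, it performs two steps.

1. *Demand step.* Add $d_{j,t}$ to $W_j$.
2. *Supply step.* Take one of the following actions.
   - *Wait.* Record $s_{j,t-1}=W_j$. When $t=1$, this is allowed only if $W_j=0$.
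   - *Order over a link $(i,j)$.* Record $x_{ij,t}=W_j$ and $y_{ij,t}=1$. If $i\geqslant1$, add $W_j$ to $W_i$. Then reset $W_j$ to zero.

Variables that are never recorded are zero. There are $M=2KT$ steps. At all times $\sum_jW_j\leqslant D$. At the supply step of site $j$ in period $t$, the requirement $W_j$ equals the right-hand side of the balance equation in (8). Every allowed sequence of actions therefore produces a solution of (8).

We next replace each $W_j$ by a *counter* $Z_j$ that takes few values. Set

$$\lambda=1-\frac{\varepsilon}{6L},\qquad k=\Big\lceil\frac{6L}{\varepsilon}\ln\frac{4M^2}{\varepsilon}\Big\rceil,\qquad\rho=1+\frac{\varepsilon}{6L(k+1)}.$$

These choices ensure that

$$\lambda^{2L}\geqslant1-\varepsilon/3,\qquad\lambda^{-k}\geqslant4M^2/\varepsilon,\qquad\rho^{k+1}\leqslant1/\lambda.\tag{9}$$

Let $G$ be the least power of $\rho$ that is at least $D$, and let $\Gamma=\{0,1,\rho,\rho^2,\dots,G\}$. Then $|\Gamma|\leqslant\Lambda$ for a suitable constant $c_0$.

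The *rounded process* follows the rules above with $Z_j\in\Gamma$ in place of $W_j$, and rounds the result of each addition. A sum in $\Gamma$ is kept, and a sum above $G$ becomes $G$. Any other sum is rounded at random to one of its two neighbors in $\Gamma$, with probabilities that preserve its mean.

All positive amounts are at least $1$. Hence, when both processes take the same actions,

$$Z_j=0\quad\text{if and only if}\quad W_j=0.\tag{10}$$

In particular, the same actions are allowed in both.

The rounded process is a Markov decision process with state $Z\in\Gamma^K$. We regard a demand step as having a single action. For step $m$, state $Z$ and allowed action $\alpha$, let $\pi_m(Z'\mid Z,\alpha)$ be the transition probabilities. Let $\hat\xi_m(Z,\alpha)$ be the vector of values recorded in that step, with zeros elsewhere.

We introduce a variable $u_m(Z,\alpha)\geqslant0$ for the probability of being in state $Z$ before step $m$ and taking action $\alpha$. The *counter formulation* consists of the linear relaxation of (8), together with

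$$\sum_\alpha u_1(Z,\alpha)=\begin{cases}1&\text{if }Z=0,\\0&\text{otherwise,}\end{cases}\qquad\forall Z\in\Gamma^K,\tag{11}$$

$$\sum_\alpha u_{m+1}(Z',\alpha)=\sum_{Z,\alpha}\pi_m(Z'\mid Z,\alpha)\,u_m(Z,\alpha)\qquad\forall m<M,\ \forall Z'\in\Gamma^K,\tag{12}$$

$$\xi\geqslant\sum_{m=1}^M\sum_{Z,\alpha}u_m(Z,\alpha)\,\hat\xi_m(Z,\alpha).\tag{13}$$

It does not depend on the costs. Each step has at most $K+1$ actions, so its size is $O(K^2T\Lambda^K)$.

**Proposition 5.1.** *The projection of the counter formulation contains the convex hull of (8).*

*Proof.* Let $\xi$ be a vertex of the convex hull. At each supply step, order over the link with positive flow in $\xi$ if there is one, and wait otherwise. By Proposition 2.1, at most one arc with positive flow enters each node. Induction over the steps then shows that the exact process reproduces $x$ and $s$. It records a setup only where $\xi$ has one.

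Run the rounded process with these fixed actions. Rounding never increases a mean, so $\mathbb E Z_j\leqslant W_j$ after every step. The state-action probabilities of this run therefore satisfy (11)–(13). □

### 5.3 Strength of the formulation

A solution of (11)–(12) may choose its actions after seeing the rounding errors. It could, for instance, use an expensive link only when a counter happens to be too low. We need a bound on the errors that holds for all such choices.

Let $A_j$ be the smaller of $G$ and the total amount added to counter $j$ in the rounded process since its last reset. Thus $A_j$ ignores the random rounding at site $j$ itself. Note that $A_j=0$ exactly when $Z_j=0$. Define

$$\Phi_j=(\lambda A_j/Z_j)^k\quad\text{if }Z_j>0,\qquad\Phi_j=0\quad\text{if }Z_j=0.$$

**Lemma 5.1.** *For any history and any allowed action, one step increases $\sum_j\Phi_j$ by at most $1$ in expectation.*

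*Proof.* A reset cannot increase the sum, and a step adds to at most one counter. Suppose that it adds $a\geqslant1$ to a counter with values $Z,A,\Phi$. Denote the new values by $Z',A',\Phi'$. If $Z+a\geqslant G$, then $Z'=G\geqslant A'$ and $\Phi'\leqslant1$.

Otherwise, let $g$ be the largest element of $\Gamma$ with $g\leqslant Z+a$, and put $b=Z+a-g$. Then $g\geqslant1$. Since $Z\in\Gamma$, we also have $0\leqslant b\leqslant a$. The counter becomes $\rho g$ with probability $b/(\rho g-g)$, and $g$ otherwise. Hence

$$\mathbb E\,(Z')^{-k}=g^{-k}+b\,\frac{(\rho g)^{-k}-g^{-k}}{\rho g-g}\leqslant g^{-k}-kb(\rho g)^{-k-1}\leqslant g^{-k}-k\lambda b\,g^{-k-1}\leqslant(g+\lambda b)^{-k}.$$

The first and last inequalities use the convexity of $z\mapsto z^{-k}$, and the middle one uses (9). Moreover, $g+\lambda b=Z+a-(1-\lambda)b\geqslant Z+\lambda a$, and $A'\leqslant A+a$. Therefore

$$\mathbb E\,\Phi'\leqslant\Big(\frac{\lambda A+\lambda a}{Z+\lambda a}\Big)^k\leqslant\max\{\Phi,1\}\leqslant\Phi+1.\qquad\square$$

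*Proof of Theorem 5.1.* Fix $\mathbf c\geqslant0$. Set $V_M=0$ and compute, for $m=M,\dots,1$,

$$V_{m-1}(Z)=\min_\alpha\Big\{\mathbf c\,\hat\xi_m(Z,\alpha)+\sum_{Z'}\pi_m(Z'\mid Z,\alpha)V_m(Z')\Big\}.\tag{14}$$

Let $V=V_0(0)$. For each action, $V_{m-1}(Z)$ is at most the expression in braces. Multiply these inequalities by $u_m(Z,\alpha)$ and add them. By (11) and (12), the value terms telescope. By (13), every point of the counter formulation then has cost at least $V$. It remains to find a solution of (8) of cost at most $(1+\varepsilon)V$.

We follow the minimizing actions in (14), and choose the rounding outcomes by the method of conditional expectations. Let $\hat C_m$ be the cost recorded by the rounded process in its first $m$ steps. Let $\Psi_m$ be the value of $\sum_j\Phi_j$ after step $m$, with $\Psi_0=0$. Put $\eta=\varepsilon V/(3M^2)$, and define

$$E_m=\hat C_m+V_m(Z)+\eta\Big(\sum_{i=1}^m\Psi_i+(M-m)(\Psi_m+M)\Big),$$

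where $Z$ is the state after step $m$.

By (14), step $m+1$ does not change the conditional expectation of the sum of the first two terms. It changes the expression in parentheses by $(M-m)(\Psi_{m+1}-\Psi_m)-M$. By Lemma 5.1, this has nonpositive conditional expectation. One of the at most two possible outcomes therefore satisfies $E_{m+1}\leqslant E_m$, and we select it. At the end,

$$\hat C_M+\eta\sum_{i=1}^M\Psi_i\leqslant E_0=V+\eta M^2=(1+\varepsilon/3)V.\tag{15}$$

Let $\xi$ be the solution that the exact process produces with the same actions. If $V=0$, then $\hat C_M=0$, and (10) gives $\mathbf c\xi=0$. We therefore assume that $V>0$. By (15) and (9), we have $\Phi_j\leqslant4M^2/\varepsilon\leqslant\lambda^{-k}$ at all times. This means that

$$Z_j\geqslant\lambda^2A_j\qquad\text{for every site }j\text{ at all times}.\tag{16}$$

Let $\ell(j)\leqslant L$ be the largest number of sites on a path that starts at $j$. We claim that $Z_j\geqslant\lambda^{2\ell(j)}W_j$ at all times, and argue by induction on $\ell(j)$.

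Each amount added to counter $j$ is either a demand or the counter of a site $j'$ with $\ell(j')<\ell(j)$. It is therefore at least $\lambda^{2\ell(j)-2}$ times the amount added to $W_j$ in the same step. Since $W_j\leqslant D\leqslant G$, it follows that $A_j\geqslant\lambda^{2\ell(j)-2}W_j$. Inequality (16) now proves the claim.

Both processes record the same setups. By the claim, each flow or stock in $\xi$ is at most $\lambda^{-2L}$ times the value recorded by the rounded process. Hence

$$\mathbf c\xi\leqslant\lambda^{-2L}\hat C_M\leqslant\frac{1+\varepsilon/3}{1-\varepsilon/3}\,V\leqslant(1+\varepsilon)V.$$

Together with Proposition 5.1, this shows that the formulation is $\varepsilon$-tight.

For the running time, the roundings needed for any fixed added amount can be tabulated in one pass through $\Gamma$. The work is then dominated by (14), which has $M$ steps, $|\Gamma|^K$ states per step, at most $K+1$ actions per state and at most two outcomes per action. □

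**Corollary 5.1.** *For LSS with $\mathbf d>0$, let $D=d_{1T}/\min_td_t$. For fixed $P$ and $\varepsilon$, there is an $\varepsilon$-tight formulation of size $O\big(T(\log(2T)\log(2D))^{P+1}\big)$. If $D$ is bounded by a fixed polynomial in $T$, then for all $P$, $\varepsilon$ and $\mathbf c\geqslant0$, a solution within a factor $1+\varepsilon$ of the optimum can be found with $f(P,\varepsilon)\,T^{1+o(1)}$ arithmetic operations, for some function $f$.*

*Proof.* Apply Theorem 5.1 with $K=P+1$ and $L=2$. For the second statement, use $(\log T)^{O(P)}\leqslant2^{O(P^2)}\,2^{(\log\log T)^2}$. □

The size in Theorem 5.1 grows as $(1/\varepsilon)^{O(P)}$ for LSS. Our last result, proved in Section 7.3, shows that growth of this form is necessary for small $\varepsilon$.

**Theorem 5.2.** *There are absolute constants $c_1,c_2>0$ with the following property. If $P\geqslant2$, $0<\varepsilon\leqslant P^{-c_2}$ and $T\geqslant1/\varepsilon$, then every $\varepsilon$-tight formulation of LSS with unit demands has size at least $(1/\varepsilon)^{c_1P}$.*

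## 6 Conclusion

In this paper, we show that ideal linear formulations of LSS with a fixed number $P$ of plants have worst-case size $T^{P+1}$, up to polylogarithmic factors. Unit demands already attain this bound, so no choice of variables improves on the exponent given by dynamic programming. For the same demands and any fixed $\varepsilon$, a formulation of size $O(T\log^{2P+2}T)$ is within a factor $1+\varepsilon$ of the optimum for all nonnegative costs.

Several questions remain. We do not describe the convex hull in the natural variables, and we do not determine the logarithmic factors in Theorem 4.2. We also do not know whether the dependence on $\log D$ in Theorem 5.1 can be removed. Finally, the guarantees for the counter formulation are asymptotic, and we have not tested it computationally. Proposition 5.1 holds for every grid ratio $\rho>1$, so coarser and smaller versions are still valid relaxations.

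## 7 Appendix

### 7.1 Proof of Theorem 3.1

We build a network with nodes $(t,\mathbf i)$ for $1\leqslant t\leqslant T+1$ and $\mathbf i\in\{0,\dots,T\}^P$. The component $i_p$ is the setup that plant $p$ is using, and $0$ means none. We also create nodes $(t,\mathbf i,p)$, at which plant $p$ is looking for its next setup. With $e_p$ denoting a unit vector, the arcs for $t\leqslant T$ are as follows.

(i) If $i_p<t$, *search arcs* lead from $(t,\mathbf i)$ and from $(t,\mathbf i,p)$ to $(t,\mathbf i+e_p,p)$.

(ii) If $1\leqslant i_p\leqslant t$, a *setup arc* with label $(p,i_p)$ leads from $(t,\mathbf i,p)$ to $(t,\mathbf i)$.

(iii) If $1\leqslant i_p\leqslant t$, a *service arc* with label $(p,i_p,t)$ leads from $(t,\mathbf i)$ to $(t+1,\mathbf i)$.

The network is acyclic and has at most $4PT(T+1)^P$ arcs. We send one unit of nonnegative flow from $(1,\mathbf 0)$ to the nodes with $t=T+1$. Let $Y_{p,j}$ be the total flow on setup arcs with label $(p,j)$. Let $\phi_{p,j,t}$ be $d_t$ times the total flow on service arcs with label $(p,j,t)$.

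For $j\leqslant k$, we add a variable $\psi_{p,j,k}\geqslant0$ for the amount made at plant $p$ in period $j$ and shipped in period $k$. We impose

$$\sum_{k=j}^t\psi_{p,j,k}\geqslant\sum_{k=j}^t\phi_{p,j,k}\qquad\text{for }j\leqslant t\leqslant T,\text{ with equality when }t=T,\tag{17}$$

$$x_{p,j}=\sum_{t\geqslant j}\phi_{p,j,t},\qquad v_{p,k}=\sum_{j\leqslant k}\psi_{p,j,k},\qquad Y_{p,j}\leqslant y_{p,j}\leqslant1.\tag{18}$$

The stocks are defined by (1) and (2). The system has $O(P(T+1)^{P+1})$ inequalities. We show that its projection is $Q^I$.

First, take a vertex of $Q^I$. By Proposition 2.1, demand $d_t$ comes from the last positive shipment at or before period $t$. That shipment comes from the last positive lot produced by its plant at or before the shipping period. The lots that a plant uses are therefore in nondecreasing order of production period as $t$ increases.

We can thus follow a path that, for each $t$, advances the supplying plant to the required setup if necessary and then takes its service arc. With the actual shipments as $\psi$, this path satisfies (17) and (18).

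Conversely, take any solution of the system. For each $(p,j)$, match the amounts $\psi_{p,j,k}$ to the amounts $\phi_{p,j,t}$ in first-in, first-out order. By (17), shipments are matched only to demands of the same or later periods. We obtain probability distributions $\pi_{p,j}(\cdot\mid t)$ on $\{j,\dots,t\}$ such that

$$\psi_{p,j,k}=\sum_{t\geqslant k}\phi_{p,j,t}\,\pi_{p,j}(k\mid t).$$

Decompose the unit flow into paths. For each path, make the setups that label its setup arcs. For each of its service arcs, with label $(p,j,t)$, produce $d_t$ at plant $p$ in period $j$ and ship $d_t\,\pi_{p,j}(k\mid t)$ of it in period $k$. This is a point of $Q$, because that service arc is preceded on the path by a setup arc with label $(p,j)$.

Each setup label occurs at most once on a path. The weighted average of these points therefore has the given $x$ and $v$, and has setup vector $Y$. Finally, $Q$ is closed under raising a setup variable to $1$. Hence $Q^I$ is closed under increasing setup variables within $[0,1]$, and the given solution projects into $Q^I$. □

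### 7.2 Proof of Lemma 4.3

We identify $g$ with its extension as a linear function of $y$. This function and $\Pi_1,\dots,\Pi_4$ have integer coefficients bounded by a fixed polynomial in $T$. By Proposition 2.1, the vertices of $Q^I$ are integral. They have at most $5T^2$ coordinates, since $P\leqslant T$, and each coordinate is at most $T$.

We can therefore choose an integer $H=T^{O(1)}$ that bounds, in absolute value, the coefficients of these five functions and their values at all vertices. Let

$$\Theta=\sum_{j=1}^4(5H)^{5-j}\,\Pi_j+g.$$

On $F$, we have $\Theta=g$. At a vertex outside $F$, the first nonzero $\Pi_j$ is a positive integer. It contributes at least $(5H)^{5-j}$, while the later terms contribute at most $4H(5H)^{4-j}$ in absolute value. Hence $\Theta\geqslant1$ at that vertex.

The same comparison shows that every setup variable has a positive coefficient in $\Theta$. A setup that is not allowed has coefficient $1$ in $\Pi_1$. An allowed setup is absent from $\Pi_1$ and has a coefficient of at least $1$ in $\Pi_2$. The stock variables occur only in $\Pi_1$ and $\Pi_2$, with nonnegative coefficients.

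It remains to treat $x$ and $v$. The function $\sum_{p,t}(x_{p,t}+v_{p,t})-2T$ vanishes on $Q^I$. Adding a polynomially bounded integer multiple of it to $\Theta$ makes the coefficients of $x$ and $v$ nonnegative. Writing the result as $\mathbf c\xi-B$ proves the lemma. □

### 7.3 Proof of Theorem 5.2

We use the following case of the theorem of Braun et al. [2015] on shifts of the unique disjointness matrix. Consider a nonnegative matrix with rows and columns indexed by $b,z\in\{0,1\}^k$. Assume that its entry is $2$ whenever $z^\top b=0$, and $1$ whenever $z^\top b=1$. Then any expression of this matrix as a sum of nonnegative rank-one matrices has $2^{\Omega(k)}$ terms.

Let $\gamma$ be the constant of Lemma 4.3, and take $c_2\geqslant16\gamma$. Let $n=2^r$ be the largest power of two with $(Pn)^{4\gamma}\leqslant1/\varepsilon$. Since $2P\leqslant P^2\leqslant(1/\varepsilon)^{2/c_2}$, we have

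$$n\geqslant\frac{(1/\varepsilon)^{1/(4\gamma)}}{2P}\geqslant(1/\varepsilon)^{1/(8\gamma)}\geqslant2^{c_2/(8\gamma)}.\tag{19}$$

Take $N=n^2$. For each pair $2\leqslant p<p'\leqslant P$, use the two steps $w\leftarrow a_p$ and $w\leftarrow nw+a_{p'}$. This program has $m\leqslant P^2$ steps, and every choice of $a_2,\dots,a_P$ extends to a run. It fits in the horizon

$$T'=P+6(m+1)N\leqslant8P^2n^2\leqslant(Pn)^4\leqslant T.$$

Let $k=(P-1)r$, and let $b\in\{0,1\}^k$ list the binary digits of $a_2,\dots,a_P$. For $z\in\{0,1\}^k$, define $g_z=(1-z^\top b)^2$. This is a sum of functions of one $a_p$ and functions of pairs $(a_p,a_{p'})$. Each such pair is determined by one state of the program. There are at most $P^2$ terms, each of absolute value at most $2r^2+1$.

Lemma 4.3 therefore applies with horizon $T'$. It gives costs $\mathbf c_z\geqslant0$ and an integer $B_z$ with $|B_z|\leqslant(T')^\gamma\leqslant1/\varepsilon$. Every solution costs at least $B_z$, and a run costs $B_z+g_z$.

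Extend $\mathbf c_z$ to horizon $T$ with zeros. From any solution for horizon $T$, we obtain one for horizon $T'$ by deleting the flow that serves later demands. This does not increase the cost, so the optimum is still at least $B_z$. If $T>T'$, each run extends to horizon $T$ at no cost by producing the later demands in period $T'+1$.

Now consider an $\varepsilon$-tight formulation of size $e$ with projection $R$. Every $\xi\in R$ satisfies

$$\mathbf c_z\xi\geqslant\frac{B_z}{1+\varepsilon}\geqslant B_z-\varepsilon|B_z|\geqslant B_z-1.$$

Apply Lemma 2.1 to the functions $\mathbf c_z\xi-B_z+1$ and to one extended run for each $b$. It shows that the matrix with entries $1+(1-z^\top b)^2$ is a sum of $e+1$ nonnegative matrices of rank at most one. Hence $e+1\geqslant2^{\Omega((P-1)r)}$.

By (19), choosing $c_2$ large makes $r$ exceed any prescribed constant. We conclude that $e\geqslant n^{\Omega(P)}\geqslant(1/\varepsilon)^{c_1P}$ for an absolute constant $c_1>0$. □
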